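# Tail-Dependent Convergence Exponents of the Primal-dual Algorithm under Fixed-Length, Non-Adaptive Quantization

Claude

*Autonomous unpublished manuscript*

*Abstract*—Nekouei, Nair and Alpcan bounded the mean square convergence exponent of the quantized primal-dual algorithm in quadratic network utility maximization in terms of the data rate. Their quantizers have output levels that are chosen before the run. We show that their bound can be improved by an unbounded factor when each agent is limited to $L$ levels per iteration. We assume bounded initial primal variables and initial dual variables with a power-law density of tail index $p>2$. The known bounds do not depend on $p$, whereas the optimal exponent tends to zero as $p\downarrow2$. For *non-peaking* schemes, whose outputs grow at most linearly with the initial error, we determine the optimal exponent of the dual error exactly for all $p$ and $L$. With one bit per agent, exactly the fraction $1-2/p$ of that bit is usable. Without the non-peaking restriction, we obtain sharp asymptotics, and peaking gains a factor of order $\log\frac1{p-2}$ as $p\downarrow2$. The lower bounds hold for any downlink. The matching schemes are memoryless, depend on the problem data, and use a large finite downlink alphabet.

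## I. INTRODUCTION

In network utility maximization (NUM) [3], agents adjust their allocations in response to prices, and a central *system* adjusts the prices in response to the allocations. Over digital links, both updates use quantized values. The speed of the resulting primal-dual algorithm therefore depends on the quantizers.

A quantizer with few levels faces a conflict when the size of the initial error is unknown. Fine levels are needed for accuracy, and coarse levels are needed to correct rare large errors. If the levels are fixed in advance, both kinds must share one alphabet. This paper determines the cost of that sharing.

### Literature Survey

Nekouei *et al.* [1] used entropy power to bound the error decay exponent for quadratic NUM problems with $M$ agents and $N$ constraints. The journal version [2] treats concave utilities and adaptive decoders. Its Theorem 3 bounds the exponent of the dual error from below by $-2R_x/N$, where $R_x$ is the total rate of the agents. Its Theorem 4 gives a further bound for bounded initial conditions. None of these bounds depends on the tails of the initial distribution.

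For a single loop with adaptive coding, the tails are indeed irrelevant to the exponent once a moment of order above two is finite [4]. The same is true of unrestricted static codebooks [5, Theorem 6.2]. Quantized optimization methods with a preset zoom schedule, such as [6] and [7], avoid the question by assuming a known bound on the initial error.

Our proofs borrow from additive combinatorics. The possible price corrections form a direct-sum codebook [8]. Bounding such sets through an injective sum map is an idea used in [9] and [10]. The histogram entropy estimate goes back to coin weighing [11] and the adder channel [12]. Our peaking scheme adapts Lindström's detecting matrices [13], in their Fourier form [14]. A related logarithmic gain from cancellation appears in the results of Goemans and Goldmann on geometric sequences of subset sums, discussed in [15].

### Contributions

We keep the quantizer model of [1], limit each agent to $L$ levels, and let the initial prices have tail index $p$. Our results are as follows.

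- Theorem 1 improves the dual bound of [2] for every finite $p$ in this model. As $p\downarrow2$, it improves the bounds of both [1] and [2] by an unbounded factor.
- Theorem 2 gives the exact optimal dual exponent of non-peaking schemes.
- Theorem 3 gives sharp asymptotics for all optimum achieving schemes when $(L-1)(1-2/p)$ is small or large.
- Theorem 4 gives a distribution-free version that holds at every iteration.

The same results hold for the joint primal-dual error whenever the primal dynamics are not the bottleneck. The lower bounds are not claimed for decoders that rescale adaptively, or for unbounded alphabets under an average rate constraint.

Section II sets up the model, and Section III states and discusses the results. Section IV evaluates the bounds, and Section V concludes. The proofs are in the appendices.

## II. SYSTEM MODEL

Agent $i$ has utility $U_i(x^i)=\frac{a_i}2(x^i)^2+c_ix^i$ with $a_i<0$. The problem is

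$$\text{maximize }\sum_{i=1}^MU_i(x^i)\quad\text{subject to } Ax=b, \tag{1}$$

where $A\in\mathbb R^{N\times M}$ has columns $A_i$. With quantized values $\hat x_k$ and $\hat\lambda_k$, the primal-dual algorithm is

$$x^i_{k+1}=x_k^i+\mu(a_ix_k^i+c_i-A_i^\top\hat\lambda_k),\qquad \lambda_{k+1}=\lambda_k+\mu(A\hat x_k-b).$$

Let $(x^*,\lambda^*)$ be the optimal pair. Write $\xi_k=x_k-x^*$, $z_k=\lambda_k-\lambda^*$ and $\epsilon_k=(\xi_k,z_k)$. Put $d_i=1+\mu a_i$, $d=\max_id_i$ and $v_k=\mu(\hat x_k-x^*)$. Then

$$\xi^i_{k+1}=d_i\xi_k^i-\mu A_i^\top(\hat\lambda_k-\lambda^*),\qquad z_{k+1}=z_k+Av_k. \tag{2}$$

Norms are Euclidean and logarithms are natural. We make the following assumptions.

- **A1.** $A$ has rank $N<M$ and no zero column, and $0<d_i<1$ for all $i$.
- **A2.** $(x_0,\lambda_0)$ has a density with finite differential entropy, and $x_0$ is bounded.
- **A3.** For some $p>2$, the density of $z_0$ lies between two positive multiples of $(1+\|z\|)^{-N-p}$.

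For example, $x_0$ may be uniform on a ball, with $\lambda_0$ an independent multivariate Student variable with $p$ degrees of freedom. Every distribution satisfying A2 and A3 is admissible in [1] and has finite variance.

### A. The Structure of the Quantizers

As in [1], a scheme $\mathcal Q$ consists of Borel maps $\hat x_k^i=Q^x_{i,k}(x_k^i)$ and $\hat\lambda_k=Q_k^\lambda(\lambda_k)$ with finite ranges. We call it an *$L$-level scheme*, where $L\ge2$, if every $Q^x_{i,k}$ takes at most $L$ values and the number of values of $Q_k^\lambda$ is bounded in $k$. Thus $v_k^i$ lies in a deterministic set $V_{i,k}$ of at most $L$ *levels*. We call the pair $(i,k)$ a *slot*.

*Definition 1:* A scheme is *optimum achieving* (OA) if $\epsilon_k\to0$ almost surely. It is *non-peaking* if there is a constant $\Gamma$ such that, almost surely, $\|v_k\|\le\Gamma(1+\|z_0\|)$ for all $k$.

A stable unquantized iteration satisfies the non-peaking inequality. Quantizers may depend on the problem data. In this model they must do so, because the OA property and (2) force $\hat\lambda_k\to\lambda^*$.

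## III. CONVERGENCE ANALYSIS

*Definition 2:* The error decay exponent of [1] and its dual counterpart from [2] are

$$\mathcal E=\liminf_{k\to\infty}\frac1k\log\mathsf E\|\epsilon_k\|^2,\qquad \mathcal E^\lambda=\liminf_{k\to\infty}\frac1k\log\mathsf E\|z_k\|^2 .$$

Clearly $\mathcal E\ge\mathcal E^\lambda$. Our results involve three parameters:

$$\theta=\frac2p,\qquad \omega=(L-1)(1-\theta),\qquad \sigma=\min_{W}\frac{\#\{i:A_i\not\perp W\}}{\dim W},$$

where $W$ ranges over the nonzero subspaces of $\mathbb R^N$. We have $1\le\sigma\le M/N$, and $\sigma=M/N$ if every $N$ columns of $A$ are independent. For integers $K\ge1$, define

$$H(K,L)=\min\left\{\log\binom{K+L-1}{K},\ \frac{L-1}2\log\Big[2\pi e\Big(\frac K{L-1}+\frac1{12}\Big)\Big]\right\},$$

$$\bar\kappa(\theta,L)=\inf_{K\ge1}\frac{1-\theta}{1-\theta^K}H(K,L).$$

**Theorem 1:** Assume A1–A3.

(i) Every $L$-level scheme satisfies $\mathcal E\ge\mathcal E^\lambda\ge-2\sigma\bar\kappa(\theta,L)$.

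(ii) Every $L$-level OA scheme satisfies

$$\mathcal E^\lambda\ge-2\sigma\log L\,\Big(1+\theta\,\frac{\log(L/(L-1))}{M\log L}\Big)^{-1}.$$

*Proof:* See Appendix I. ∎

Taking $K=1$ in (i) recovers the bound $-2M\log L/N$ of [2], and (ii) shows that no finite $p$ attains it. Moreover, $\bar\kappa\to0$ as $p\downarrow2$ (Appendix IV). The bound of [1] is

$$\mathcal E\ge\frac2{M+N}\Big(\sum_i\log d_i-R_{\mathcal Q}\Big),$$

where $R_{\mathcal Q}$ is the average aggregate data rate. Its right side stays bounded away from zero in this limit.

The proof of (i) uses only that $z_k-z_0$ is a sum of terms, one per slot, each with at most $L$ prescribed values along $A_i$. It therefore holds for arbitrary encoders and for an unquantized downlink. It also covers decoders $\hat x^i_k=\sum_{t\le k}\varphi_{i,k,t}(q^i_t)$ with $L$-ary symbols $q_t^i$ and preset maps $\varphi_{i,k,t}$. These include differential quantizers with a preset zoom schedule, as in [6].

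For non-peaking schemes the exponent can be found exactly. Let $\psi:[0,\infty)\to[0,\infty)$ interpolate linearly between the values $\psi(\log m)=m-1$, $m=1,2,\dots$. This function is convex and strictly increasing. Let $\kappa=\kappa(\theta,L)$ be the unique solution of

$$\sum_{j=0}^\infty\psi(\theta^j\kappa)=L-1. \tag{3}$$

**Theorem 2:** Assume A1–A3. Over non-peaking $L$-level OA schemes,

$$\inf\mathcal E^\lambda=-2\sigma\kappa,\qquad -2\sigma\kappa\le\inf\mathcal E\le\max\{-2\sigma\kappa,\,2\log d\}.$$

The last inequality is an equality if $\sigma\kappa\le\log(1/d)$, or if all $a_i$ are equal. A downlink alphabet of size $L^{M(M+1)}$ suffices for the upper bounds.

*Proof:* See Appendices I–III. ∎

Equation (3) is a budget for the $L-1$ nonzero levels. Its $j$th term is the average number of levels reserved for the $j$th band of error magnitudes. Larger errors are rarer, so each band needs only $\theta$ times the rate of the preceding one.

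If $\omega\le1$, then $\kappa=\omega\log2$. In particular, for one-bit quantizers,

$$\inf\mathcal E^\lambda=-2\sigma\,(1-2/p)\log2\qquad\text{for every }p>2.$$

A peaking scheme can do better by sending large levels that almost cancel. Define $\kappa^\star$ by $\inf\mathcal E^\lambda=-2\sigma\kappa^\star$, where the infimum is over all $L$-level OA schemes.

**Theorem 3:** Fix problem (1) and the step size, and assume A1–A3. Uniformly in $L$, $p$ and the initial distribution,

$$\kappa^\star\sim\frac\omega2\log\frac1\omega\quad(\omega\to0),\qquad \kappa^\star\sim\log\omega\quad(\omega\to\infty).$$

For fixed $L$ and $p\downarrow2$, the optimal joint exponent over $L$-level OA schemes satisfies

$$\inf\mathcal E\sim-\frac{\sigma(L-1)}2\,(p-2)\log\frac1{p-2}.$$

A downlink alphabet of size $L^{M(M+1)}$ again suffices.

*Proof:* See Appendix IV. ∎

Thus Theorem 1(i) is asymptotically exact at both ends, including its constant. For small $\omega$, the optimal speed is essentially proportional to the number of nonzero levels rather than to the data rate. To first order it does not depend on the curvatures.

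### A. A guarantee at every iteration

The exponents in Definition 2 are lower limits, and the schemes above attain them along a sparse sequence of times. We now ask for a bound at all times and for all initial prices. Given a ball $X\subset\mathbb R^M$ and $\gamma\ge1$, consider

$$\|\epsilon_k\|\le C\alpha^k(1+\|z_0\|)^\gamma\qquad\text{for all }k\ge0,\ x_0\in X,\ \lambda_0\in\mathbb R^N. \tag{4}$$

Inequality (18) of [1] yields (4) with $\gamma=1$. The scheme used there places its quantization interval around the current value, and the cost of conveying that location is not counted. The next theorem shows what is possible with finite prescribed ranges.

**Theorem 4:** Assume A1.

(i) If $\gamma>1$ and $\max\{d,L^{-\sigma(1-1/\gamma)}\}<\alpha<1$, some non-peaking $L$-level scheme satisfies (4) for some $C$.

(ii) If an $L$-level scheme satisfies (4) with $\alpha<1$, then $\gamma>1$ and $\log(1/\alpha)\le\sigma\bar\kappa(1/\gamma,L)$. If the scheme is also non-peaking and $L=2$, then $\alpha\ge2^{-\sigma(1-1/\gamma)}$.

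*Proof:* See Appendix V. ∎

## IV. NUMERICAL RESULTS

We take the dimensions of the example in [1], namely $M=5$, $N=3$ and $L=4$. We assume that every three columns of $A$ are independent, so $\sigma=5/3$. The table gives rounded values of the formulas for $\mathcal E^\lambda$; no simulation is involved.

| $p$ | Lower bound of [2] | Lower bound of Theorem 1 | Non-peaking optimum |
|---|---|---|---|
| 10 | −4.621 | −4.583 | −4.187 |
| 4 | −4.621 | −4.527 | −3.163 |
| 3 | −4.621 | −4.497 | −2.310 |
| 2.5 | −4.621 | −3.992 | −1.386 |
| 2.1 | −4.621 | −1.469 | −0.330 |
| 2.01 | −4.621 | −0.213 | −0.034 |

The first three rows use Theorem 1(ii). The last three use Theorem 1(i) with $K=5$, $60$ and $750$. At $p=3$, non-peaking schemes can use exactly one of each agent's two bits.

## V. CONCLUSION

With fixed-length quantizers whose levels are prescribed, the data rate does not determine the convergence exponent of the primal-dual algorithm. The tail of the initial prices enters at first order. We found the optimal dual exponent exactly for non-peaking schemes, and asymptotically for all OA schemes. We have not determined $\kappa^\star$ for intermediate $\omega$, nor the smallest downlink alphabet that attains these exponents.

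## APPENDIX I
## PROOF OF THEOREM 1 AND OF THE LOWER BOUND IN THEOREM 2

In all appendices, $C$ denotes a constant that may change from line to line. It never depends on the time, the initial condition, or the parameters $w$ and $n$ below.

Let $W$ attain the minimum defining $\sigma$. Let $\nu=\dim W$, let $P$ be the orthogonal projection onto $W$, and let $I=\{i:PA_i\neq0\}$. Then $|I|=\sigma\nu$.

Fix a time $k$. A *word* $q$ selects a level $q_{i,t}\in V_{i,t}$ in each of the $\sigma\nu k$ slots with $i\in I$ and $t<k$. Put $\Phi(q)=\sum_{i,t}PA_iq_{i,t}$. If $v$ is the word actually sent, then (2) gives

$$Pz_k=Pz_0+\Phi(v). \tag{5}$$

Suppose that $\mathsf E\|z_k\|^2\le e^{-2w}$ for some $w\ge0$. Define $\rho_{-1}=e^{-w}$ and $\rho_j=\rho_{j-1}e^{\theta^jw}$ for $j\ge0$. Then

$$\rho_0=1,\qquad e^{-w}\rho_j^{p/2}=\rho_{j-1}.$$

Let $\mathsf P_j$ be the initial law reweighted so that $z_0$ is uniform on the ball of radius $\rho_j$. By A3, its density with respect to the original law is at most $C\rho_j^p$. Hence $\mathsf E_j\|z_k\|^2\le C\rho_{j-1}^2$. By Markov's inequality, the event

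$$G_j=\{\|z_0\|\le\rho_j,\ \|z_k\|\le C\rho_{j-1}\}$$

satisfies $\mathsf P_j(G_j)\ge3/4$ for a suitable $C$.

**Lemma 1:** Let $G\subseteq G_j$ satisfy $\mathsf P_j(G)\ge1/2$, and let $\Delta\ge1$. Suppose that, on $G$, the point $\Phi(v)$ lies within $\Delta\rho_{j-1}$ of a finite set $\mathcal N\subset W$. Then

$$\log|\mathcal N|\ge\nu\theta^jw-\nu\log\Delta-C.$$

*Proof:* By (5), $-Pz_0$ lies within $(\Delta+C)\rho_{j-1}$ of $\mathcal N$ on $G$. Under $\mathsf P_j$, the density of $Pz_0$ on $W$ is at most $C\rho_j^{-\nu}$. Therefore $1/2\le C|\mathcal N|(\Delta\rho_{j-1}/\rho_j)^\nu$. ∎

*Proof of Theorem 1(i).* Fix $K$. By (5), there is $C_1\ge1$ with $\|\Phi(v)\|\le C_1\rho_j$ on $G_j$. Among the words that occur on $G_j$, choose a maximal set $\mathcal C_j$ whose $\Phi$-values are pairwise more than $2KC_1\rho_{j-1}$ apart. By maximality and Lemma 1,

$$\log|\mathcal C_j|\ge\nu\theta^jw-C,\qquad 0\le j<K. \tag{6}$$

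The map $(q_0,\dots,q_{K-1})\mapsto\sum_j\Phi(q_j)$ is injective on $\mathcal C_0\times\dots\times\mathcal C_{K-1}$. To see this, let $j$ be the largest index at which two tuples differ. That index contributes a difference of norm greater than $2KC_1\rho_{j-1}$. All smaller indices together contribute at most $2jC_1\rho_{j-1}$.

The sum $\sum_j\Phi(q_j)$ depends only on the histogram, in each slot, of the $K$ selected levels. These histograms therefore determine the tuple. Choose the $q_j$ independently and uniformly from the $\mathcal C_j$. Then $\sum_j\log|\mathcal C_j|$ is at most the sum of the entropies of the histograms.

Each such entropy is at most $H(K,L)$, for two reasons.

- A histogram has at most $\binom{K+L-1}K$ possible values.
- A histogram is determined by $L-1$ counts. Each count is a sum of independent indicators, so its variance is at most its mean, and the variances total at most $K$. An integer variable of variance $s^2$ has entropy at most $\frac12\log[2\pi e(s^2+\frac1{12})]$, as one sees by adding independent uniform noise on $[0,1]$. Concavity of the logarithm gives the second term of $H(K,L)$.

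Combining this with (6) yields

$$w\,\frac{1-\theta^K}{1-\theta}\le\sigma kH(K,L)+C.$$

This holds for every admissible pair $(k,w)$, which proves (i).

*Proof of Theorem 1(ii).* The law $\mathsf P_0$ does not depend on $k$ or $w$. By the OA property, there is a $k_1$ such that the event

$$G'=\{\|z_t\|\le1\text{ for all }t\ge k_1\}$$

has $\mathsf P_0(G')\ge3/4$. On $G'$, we have $\|PAv_t\|\le2$ for $t\ge k_1$.

Call a time $t\in[k_1,k)$ *wide* if $PA_iV_{i,t}$ has diameter greater than $4$ for some $i\in I$. Let $n$ be the number of wide times. At a wide time, fix the levels of the other agents in $I$. Then at least one of the two extreme levels of agent $i$ cannot occur on $G'$. So at most $(L-1)L^{|I|-1}$ joint choices occur at that time. Lemma 1 with $G=G_0\cap G'$ gives

$$\nu w\le k|I|\log L-n\log\frac L{L-1}+C.$$

Next, at every non-wide time in $[k_1,k)$, replace the levels sent by fixed ones. This moves $\Phi(v)$ by at most $4|I|k\rho_0$ and leaves at most $L^{|I|(n+k_1)}$ words. Lemma 1 with $G=G_1$ gives

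$$\nu\theta w\le n|I|\log L+\nu\log k+C.$$

Eliminating $n$, and using $\sigma\nu=|I|\le M$, proves (ii).

*Proof of the lower bound in Theorem 2.* Fix $K$. On $G_j$, all levels sent have modulus at most $2\Gamma\rho_j$, apart from a null event. For a slot $s$, let $1+n_{s,0}$ be the number of its levels of modulus at most $2\Gamma$. There is at least one such level. For $j\ge1$, let $n_{s,j}$ be the number with modulus in $(2\Gamma\rho_{j-1},2\Gamma\rho_j]$. Then

$$\sum_{j<K}n_{s,j}\le L-1. \tag{7}$$

At most $\prod_s(1+n_{s,0})$ words occur on $G_0$. On $G_j$ with $j\ge1$, replace every level of modulus at most $2\Gamma\rho_{j-1}$ by zero. This moves $\Phi(v)$ by at most $Ck\rho_{j-1}$ and leaves at most $\prod_s(1+n_{s,j})$ words. In both cases Lemma 1 gives

$$\sum_s\log(1+n_{s,j})\ge\nu\theta^jw-\nu\log k-C.$$

If $0<\eta<-\mathcal E^\lambda/2$, we may take $w=\eta k$ for infinitely many $k$. Since $n_{s,j}=\psi(\log(1+n_{s,j}))$, Jensen's inequality over the $\sigma\nu k$ slots shows that the average of $n_{s,j}$ is at least $\psi(\theta^j\eta/\sigma)-o(1)$. By (7),

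$$\sum_{j<K}\psi(\theta^j\eta/\sigma)\le L-1.$$

Letting $K\to\infty$ gives $\eta\le\sigma\kappa$. Hence $\mathcal E\ge\mathcal E^\lambda\ge-2\sigma\kappa$.

Finally, suppose that all $a_i$ are equal. By (2), the projection of $\xi_k$ onto $\ker A$ is $d^k$ times that of $\xi_0$. The latter is nonzero almost surely by A2, so $\mathcal E\ge2\log d$. ∎

## APPENDIX II
## REALIZING A PLAN WITH MEMORYLESS QUANTIZERS

A *plan* consists of level sets $V_{i,k}\ni0$ of size at most $L$ and Borel maps $u_k:\mathbb R^N\to\prod_iV_{i,k}$. Its trajectory from $z$ is

$$Z_k(z)=z+A\sum_{t<k}u_t(z).$$

A plan may use the initial dual error directly, whereas a quantizer sees only its own current variable. The next lemma removes this difference by signalling through the state, a standard device in decentralized control [17].

**Lemma 2:** Fix a plan, a number $\alpha\in(d,1)$ and a bound on $\|x_0\|$. There are an $L$-level scheme with at most $L^{M(M+1)}$ downlink values and a delay $k_0$ such that the following hold for every initial condition within that bound.

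(a) $\|\xi_k\|\le C\alpha^k$ for all $k$.

(b) $v_k=0$ for $k<k_0$. For each $k\ge0$, there is a $z'$ with $\|z'\|\le\|z_0\|$, $z_{k_0+k}=Z_k(z')$ and $v_{k_0+k}=u_k(z')$.

*Proof:* We first turn the plan into a feedback rule. Each set $Z_k^{-1}(\zeta)$ is finite, because $Z_k(z)-z$ takes finitely many values. If it is nonempty, let $o_k(\zeta)$ be its element of least norm, with lexicographic tie-breaking, and set $\pi_k(\zeta)=u_k(o_k(\zeta))$. Otherwise set $\pi_k(\zeta)=0$. These maps are Borel.

Along $\zeta_{k+1}=\zeta_k+A\pi_k(\zeta_k)$, we have $\zeta_{k+1}=Z_{k+1}(o_k(\zeta_k))$. Therefore $\|o_k(\zeta_k)\|$ is nonincreasing, starting from $\|\zeta_0\|$. So (b) holds if the agents idle for $k_0$ steps and then follow $\pi_0,\pi_1,\dots$. Call this the *intended* trajectory.

We now let the agents learn their intended levels. Number the joint choices at each time by integers in $\{0,\dots,L^M-1\}$, with $0$ for the zero vector. Let $n_k$ be the number of the intended choice at time $k$. Choose reals $r_0,\dots,r_{M-1}$ that are linearly independent over the countable field $\mathbb Q(\alpha,d_1,\dots,d_M)$. With $\mathsf S$ the forward shift on sequences, define

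$$m_k=\alpha^kr_{k\bmod M}\,n_k,\qquad s=\prod_l(\mathsf S-d_l)\,m,\qquad m^{(i)}=\prod_{l\ne i}(\mathsf S-d_l)\,m.$$

Then $m^{(i)}_{k+1}=d_im^{(i)}_k+s_k$. Also, $m^{(i)}_0=0$ if $k_0\ge M$.

Choose $\mathbf e$ with $A_i^\top\mathbf e\neq0$ for all $i$. The system broadcasts $\hat\lambda_k=\lambda^*-s_k\mathbf e/\mu$. This value depends only on $k$ and $n_k,\dots,n_{k+M}$, which the system computes from $z_k$ by running the feedback rule forward. It thus takes at most $L^{M(M+1)}$ values at each time. As long as the intended trajectory has been followed, (2) gives

$$\xi^i_k=d_i^k\xi_0^i+(A_i^\top\mathbf e)\,m_k^{(i)}. \tag{8}$$

The number $\alpha^{-k}m^{(i)}_k$ is a linear combination of $r_0,\dots,r_{M-1}$ over the field above. The coefficient of $r_{k\bmod M}$ is $n_k\prod_{l\neq i}(-d_l)$. Hence this number determines $n_k$. It belongs to a finite set that depends only on $i$ and $k\bmod M$.

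Let $2\delta>0$ be the smallest gap within any of these finite sets. Choose $k_0\ge M$ so that $(d/\alpha)^{k_0}|\xi_0^i|<\delta|A_i^\top\mathbf e|$ for all $i$ and all admissible $x_0$. Before time $k_0$, agent $i$ sends $x^{i*}$. From then on, it rounds $\alpha^{-k}\xi_k^i/(A_i^\top\mathbf e)$ to the finite set and reads off $n_k$. It sends $x^{i*}+v_k^i/\mu$ for the corresponding level $v_k^i$, or $x^{i*}$ if the number is unassigned.

By (8) and induction on $k$, the intended trajectory is always followed. Part (a) also follows from (8). ∎

## APPENDIX III
## PROOF OF THE UPPER BOUND IN THEOREM 2

A *frame* is a set of $N$ slots whose agents' columns form an invertible matrix. A *block* of size $g$ consists of $g$ disjoint frames with the same matrix.

We use Edmonds' base packing theorem [16]. A finite family of vectors in $\mathbb R^N$ contains $T$ disjoint bases if, for each subfamily $F$, at least $T(N-\operatorname{rank}F)$ members lie outside $F$.

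Write $\sigma=T/T'$ with positive integers $T,T'$, and take $T'$ copies of every column of $A$. The definition of $\sigma$, applied to $W=F^\perp$, verifies Edmonds' condition. So any $T'$ consecutive iterations contain $T$ disjoint frames. Repeating this pattern $g$ times gives $T$ disjoint blocks in every $gT'$ iterations. Slots outside the blocks are given the single level $0$.

Let $\varrho\ge1$ satisfy $\|B^{-1}z\|_\infty\le\varrho\|z\|$ and $\|Bu\|\le\varrho\|u\|_\infty$ for all frame matrices $B$. Put $C_0=3\varrho^2$. We give all slots of a frame the same level set, and treat the $N$ coordinates of $-B^{-1}z$ separately. This has the following consequence:

(∗) Suppose every number in $[-\varrho R,\varrho R]$ is within $\delta$ of a sum of levels, one from each frame. Then the block can move any $z$ with $\|z\|\le R$ to a point of norm at most $\varrho\delta$.

**Lemma 3:** Let $m_1,\dots,m_g$ be positive integers with product $m$, and let $R>0$. One can give frame $l$ the level $0$ and $m_l-1$ further levels, of modulus at most $C_0R$, so that the block can move any $\|z\|\le R$ to a point of norm at most $C_0R/m$.

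*Proof:* The case $m=1$ is trivial, so reorder the frames to have $m_g\ge2$. For $l<g$, give frame $l$ the set $\{0,\dots,m_l-1\}\,m_1\cdots m_{l-1}$. Give frame $g$ the set

$$\{-\lfloor m_g/2\rfloor,\dots,\lceil m_g/2\rceil-1\}\,m_1\cdots m_{g-1}.$$

The sums are consecutive integers, and every number in $[-m/3,m/3]$ is within $1$ of one of them. Multiply all levels by $3\varrho R/m$ and apply (∗). ∎

We say that blocks have a *design with gains* $\beta_0,\dots,\beta_{K-1}>0$ if there is a $\Lambda\ge1$ with the following property. For any positive radii satisfying $R_j\ge\Lambda R_{j-1}$, the slots of a block can be given at most $L$ levels each, including $0$, such that for every $j$ and every $\|z\|\le R_j$, some choice of levels moves $z$ to norm at most $e^{-\beta_j}R_j$. We call this choice *move $j$*. It is *local* if it uses only levels of modulus at most $CR_j$, with $C$ independent of the radii.

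**Lemma 4:** Put $\gamma=p/2$. Suppose blocks of size $g$ have a design with $\gamma\beta_j\ge\beta_{j-1}$ for $1\le j<K$, whose move $0$ is local. Let

$$\eta=\frac\sigma g\min\Big\{\beta_0,\ (\gamma-1)\sum_{j=1}^{K-1}\beta_j\Big\}.$$

For every $\alpha\in(d,1)$, there is an $L$-level OA scheme with $\mathcal E^\lambda\le-2\eta$ and $\mathcal E\le\max\{-2\eta,2\log\alpha\}$. If all moves are local, the scheme is non-peaking.

*Proof:* We first describe one *round*, which uses $n$ blocks. Set $\tau_0=-n\beta_0$, and set

$$\tau_h=\tau_{h-1}+\beta_j\qquad\text{for } jn<h\le(j+1)n,\quad 0\le j<K.$$

Thus $\tau_n=0$. Give block $l\in\{1,\dots,n\}$ the radii $R_j=e^{\tau_{jn+l}}$. These are admissible for large $n$. Call move $j$ of block $l$ *rung* $h=jn+l$. Rung $h$ maps the ball of radius $e^{\tau_h}$ into the ball of radius $e^{\tau_{h-1}}$. Any $n$ consecutive rungs belong to different blocks.

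Suppose $e^{\tau_{h-1}}<\|z\|\le e^{\tau_h}$ with $1\le h\le Kn$. Compute successively the choices for rungs $h,h-1,\dots,\max\{h-n,0\}+1$, always taking the first suitable choice in a fixed order. Execute each choice when its slots arrive. The order of execution does not affect the final sum. For all other $z$, send zeros.

Let $F_n(z)$ be the result of the round, and put $w=ng\eta/\sigma$. We claim that

$$\|F_n(z)\|\le\min\{\|z\|,\ Ce^{-w}(1+\|z\|)^\gamma\}. \tag{9}$$

The first bound is immediate. For the second, there are three cases.

- If $\|z\|\le1$, then $\|F_n(z)\|\le e^{\tau_0}\le e^{-w}$.
- If $n<h\le Kn$, we use $\tau_{h-n}\le\gamma\tau_h-n\beta_0$. This is an equality at $h=n$, and it is preserved as $h$ grows because $\beta_{j-1}\le\gamma\beta_j$. Since $e^{\tau_h}\le C\|z\|$, we get $\|F_n(z)\|\le e^{\tau_{h-n}}\le Ce^{-w}\|z\|^\gamma$.
- If $\|z\|>e^{\tau_{Kn}}$, then $\|z\|\le e^{-(\gamma-1)\tau_{Kn}}\|z\|^\gamma\le e^{-w}\|z\|^\gamma$.

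When the moves used are local, the moduli of all levels sent in the round total at most

$$C\sum_{h'\le h}e^{\tau_{h'}}\le C\|z\|. \tag{10}$$

This always applies when $\|z\|\le1$. It applies to every $z$ if all moves are local.

Now form a plan by running consecutive rounds with $n_m=(m+m_0)!$ blocks, where $m_0$ is large. Round $m$ ends at a time $k_m\le(1+o(1))gn_m/\sigma$. Its value of $w$ therefore satisfies $w_m\ge(\eta-o(1))k_m$. By (9),

$$\|Z_{k_m}(z)\|\le\min\{\|z\|,\ Ce^{-w_m}(1+\|z\|)^\gamma\}.$$

Together with (10), this shows that $Z_k\to0$ uniformly on bounded sets. The scheme given by Lemma 2 is therefore OA. By (10), it is non-peaking if all moves are local.

For $0<\delta<1$, use $\min\{a,b\}\le a^\delta b^{1-\delta}$ and Lemma 2(b) to obtain

$$\|z_{k_0+k_m}\|^2\le Ce^{-2(1-\delta)w_m}(1+\|z_0\|)^{2\delta+(1-\delta)p}.$$

The last power is less than $p$, so its expectation is finite by A3. Letting $\delta\downarrow0$ gives $\mathcal E^\lambda\le-2\eta$. The bound on $\mathcal E$ follows along the same times from Lemma 2(a). ∎

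To finish the proof of Theorem 2, fix $K\ge2$ and $0<\kappa'<\kappa$. For $j<K$, take $t_j=\lfloor g\psi(\theta^j\kappa)\rfloor$ tokens of type $j$. Deal all tokens cyclically to the $g$ frames, one type after another. By (3), each frame receives at most $L-1$ tokens.

Let $m_{l,j}-1$ be the number of tokens of type $j$ in frame $l$. It equals $\lfloor t_j/g\rfloor$ or $\lceil t_j/g\rceil$. The function $\psi^{-1}$ is linear between integers and has slope at most $\log2$. Hence

$$\sum_l\log m_{l,j}=g\,\psi^{-1}(t_j/g)\ge g\theta^j\kappa-\log2.$$

Apply Lemma 3 to each type $j$ with radius $R_j$, and take the union of the resulting level sets in each frame. Each union has at most $L$ elements. For large $g$, this is a design with local moves and gains $\beta_j=g\theta^j\kappa'$. Lemma 4 then applies with

$$\eta=\sigma\kappa'(1-\theta^{K-1}).$$

Let $K\to\infty$, $\kappa'\uparrow\kappa$ and $\alpha\downarrow d$. ∎

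## APPENDIX IV
## PROOF OF THEOREM 3

*Large $\omega$.* Convexity gives $\psi(\theta^j\kappa)\le\theta^j\psi(\kappa)$, so (3) implies $\psi(\kappa)\ge\omega$. By Theorem 2, $\kappa^\star\ge\kappa\ge\log\omega$.

For the opposite bound, take $K=\lceil1/((1-\theta)\log\omega)\rceil$. Then $\theta^{K-1}\ge1-1/\log\omega$ and $(L-1)/K\le\omega\log\omega$. Theorem 1(i) gives

$$\kappa^\star\le\frac1{K\theta^{K-1}}\log\binom{K+L-1}K\le\frac{1+\log(1+\omega\log\omega)}{1-1/\log\omega}\sim\log\omega.$$

*Small $\omega$, upper bound on $\kappa^\star$.* Take $K=\lceil\log(1/\omega)/(1-\theta)\rceil$, so that $\theta^K\le\omega$. Then

$$\kappa^\star\le\bar\kappa\le\frac\omega{2(1-\omega)}\log\Big[2\pi e\Big(\frac{\log(1/\omega)}\omega+\frac{13}{12}\Big)\Big]\sim\frac\omega2\log\frac1\omega. \tag{11}$$

*Small $\omega$, construction.* Put

$$r=\lfloor\log_2(1/\omega)\rfloor,\qquad s=\lceil r/2-r^{2/3}\rceil,\qquad \beta=s\log2-\log C_0.$$

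For small $\omega$, both $s$ and $\beta$ are positive. We build a design of size $g=2^r+r$ in which all gains equal $\beta$. By Lemma 3 with $m_l=2$, a group of $r$ frames provides a local move $0$. Index the other frames by $\varepsilon\in\{\pm1\}^r$.

Let $\mathcal J$ be the family of sets $J\subseteq\{1,\dots,r\}$ with $|J|\ge s$. List the pairs in $\mathcal J\times\{1,\dots,L-1\}$ as $(J_j,\ell_j)$, $1\le j<K$, with $|J_j|$ nondecreasing. Put $\chi_J(\varepsilon)=\prod_{i\in J}\varepsilon_i$ and $\delta_j=2^{1-r}\varrho R_j$. Give frame $\varepsilon$ the level $0$ and the $L-1$ levels

$$f_\ell(\varepsilon)=\sum_{j:\,\ell_j=\ell}\delta_j\chi_{J_j}(\varepsilon),\qquad1\le\ell\le L-1.$$

To make move $j$ in one coordinate, choose a set $D\subseteq\{\pm1\}^{J_j}$. Send $f_{\ell_j}(\varepsilon)$ in the frames with $\varepsilon|_{J_j}\in D$, and send zero in the others. The total is

$$\sum_{j':\,\ell_{j'}=\ell_j}\delta_{j'}\sum_{\varepsilon:\,\varepsilon|_{J_j}\in D}\chi_{J_{j'}}(\varepsilon).$$

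The inner sum vanishes unless $J_{j'}\subseteq J_j$, as one sees by flipping a coordinate in $J_{j'}\setminus J_j$. So only terms with $j'\le j$ remain.

The term $j'=j$ equals $2^{r-|J_j|}\delta_j\iota$. By the choice of $D$, the number $\iota$ can be any integer with $|\iota|\le2^{|J_j|-1}$. This term can therefore approximate any point of $[-\varrho R_j,\varrho R_j]$ to within $2^{-s}\varrho R_j$.

The terms with $j'<j$ total at most $2K\varrho R_{j-1}$ in modulus. With $\Lambda=2^{s+1}K$, this is at most $2^{-s}\varrho R_j$. By (∗), move $j$ leaves an error of at most $2^{1-s}\varrho^2R_j\le e^{-\beta}R_j$, as required.

Now $(\gamma-1)(K-1)\ge\omega|\mathcal J|$ and $\omega|\mathcal J|\le1$. Lemma 4 thus applies with

$$\eta\ge\sigma\beta\omega\,\frac{|\mathcal J|}{2^r+r}.$$

Chebyshev's inequality gives $|\mathcal J|/2^r\to1$, and $\beta\sim\frac12\log(1/\omega)$. Hence $\kappa^\star\ge(1-o(1))\frac\omega2\log\frac1\omega$, which matches (11).

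For fixed $L$ and $p\downarrow2$, we have $\omega\sim(L-1)(p-2)/2$. For any fixed $\alpha\in(d,1)$, eventually $\eta<\log(1/\alpha)$. Lemma 4 then gives $\mathcal E\le-2\eta$, and Theorem 1(i) gives the matching lower bound. ∎

## APPENDIX V
## PROOF OF THEOREM 4

(i) Put $\theta=1/\gamma$ and $\beta=g\log L-\log C_0$, with $g$ large. Each block now carries one rung $h\in\mathbb Z$. It is obtained from Lemma 3 with all $m_l=L$ and $R=e^{h\beta}$, and it maps the ball of radius $e^{h\beta}$ into the ball of radius $e^{(h-1)\beta}$. Assign the rungs so that, for every $n$, the first $n$ blocks carry exactly the rungs

$$\lfloor\theta n\rfloor-n<h\le\lfloor\theta n\rfloor.$$

These sets are nested and exhaust $\mathbb Z$.

For $z\ne0$, let $h(z)=\lceil\beta^{-1}\log\|z\|\rceil$. Compute successively the choices for rungs $h(z),h(z)-1,\dots$, and execute each when its slots arrive. Send zeros on all other rungs, and also if $z=0$. The moduli of the levels sent total at most $C\|z\|$, and the complete series cancels $z$.

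By time $k$, the first $n=T\lfloor k/(gT')\rfloor\ge\sigma k/g-T$ blocks are complete. There are two cases.

- If $h(z)\le\lfloor\theta n\rfloor$, only rungs $h\le\lfloor\theta n\rfloor-n$ remain to be executed. Hence $\|Z_k(z)\|\le Ce^{-(1-\theta)n\beta}$.
- Otherwise $\|z\|>e^{(\theta n-1)\beta}$. Since $(\gamma-1)\theta=1-\theta$, we get $\|Z_k(z)\|\le C\|z\|\le Ce^{-(1-\theta)n\beta}\|z\|^\gamma$.

As $g\to\infty$, $\beta/g\to\log L$. So for large $g$, both cases give $\|Z_k(z)\|\le C\alpha^k(1+\|z\|)^\gamma$. Lemma 2 turns this plan into a non-peaking scheme satisfying (4).

(ii) Take $x_0$ uniform on $X$, and take an independent $z_0$ satisfying A3 with $p>2\gamma$. Then (4) implies that the scheme is OA and that $\mathcal E^\lambda\le2\log\alpha$.

If $\gamma=1$, letting $p\downarrow2$ contradicts Theorem 1(i) and (11). If $\gamma>1$, apply Theorem 1(i) with a fixed $K$, let $p\downarrow2\gamma$, and take the infimum over $K$. This gives $\log(1/\alpha)\le\sigma\bar\kappa(1/\gamma,L)$. For non-peaking schemes with $L=2$, use Theorem 2 in the same way, with $\kappa=(1-2/p)\log2$. ∎
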